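# Capacity Thresholds for the Exact Embedding of Small Virtual Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Virtual Network Embedding Problem (VNEP) asks for a placement of a virtual network on an undirected physical network, with one path per virtual link and no capacity exceeded. Even feasibility is NP-hard, but virtual networks are usually small. This work studies when that is enough. Let $\rho$ be the largest ratio of a link demand to a link capacity. We prove that a feasible embedding can be found or ruled out in polynomial time, with an exponent independent of the virtual graph, in two regimes: $\rho\le 1/2$ on any physical network, and $\rho\le 1$ on 4-edge-connected ones. Demands and capacities are otherwise arbitrary. The algorithm is non-uniform and does not minimize cost.

We also prove matching hardness results. With two resources per link, feasibility is NP-complete under every bound above $1/2$, already for 38 virtual links. The problem is thus hard although every virtual link fits on every physical link. With one resource and a 4-edge-connected network, it is NP-complete under every bound above $1$. The case of one resource and $1/2<\rho\le1$ on general networks remains open.

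**Keywords:** Virtual Network Embedding. Unsplittable Flow. No-Bottleneck Assumption. Parameterized Complexity. Exact Algorithms.

## 1 INTRODUCTION

An infrastructure provider that receives a virtual network request must first decide whether the request fits. Virtual nodes need hosts, virtual links need paths, and the paths compete for capacity. The request typically has a handful of nodes, while the physical network may be very large.

Moura (2015) proved that this decision is NP-hard and developed a Branch & Price algorithm for the problem. Two observations in his experiments motivate the present work. Running time depended much more on the size of the virtual network than on the size of the substrate. Also, both of the methods he tested had difficulty proving infeasibility. His hardness proof uses large virtual networks, so it leaves open whether the combinatorial explosion can be confined to the request.

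For unit demands it can, by graph minor theory (ROBERTSON; SEYMOUR, 1995; GROHE et al., 2011). That theory relies on paths being interchangeable. With unequal demands and capacities, a link may accept one group of paths and reject another of the same size.

This work shows that the answer depends on the *load ratio* $\rho$, the largest ratio of a demand to a capacity. The condition $\rho\le1$ is known as the no-bottleneck assumption. Call a physical link *narrow* if some pair of virtual links does not fit on it. The contributions are:

- an exact feasibility algorithm for instances with $\rho\le1$ in which no minimal cut consists of exactly three narrow links. It is non-uniformly fixed-parameter tractable in the size of the virtual network and allows any number of link resources (Theorem 5.2.1);
- a proof that, with two link resources, feasibility is NP-complete for a fixed virtual graph and $\rho\le 1/2+\varepsilon$ (Theorem 3.2.1);
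- proofs that, with one resource and a fixed virtual graph, feasibility is NP-complete for $\rho\le1+\varepsilon$ on 4-edge-connected substrates, and the minimum cost is hard to approximate however small $\rho$ is (Theorem 3.3.1).

Together these give two sharp thresholds: $1/2$ on general substrates with at least two resources, and $1$ on 4-edge-connected substrates with any number of resources.

Both ratios occur in the benchmarks collected in Table 2.2 of Moura (2015), where capacities in $[50,100]$ are combined with demands of at most 25 or at most 50. Moura's own instances allow much smaller capacities and are generally outside the scope of our algorithm.

Chapter 2 discusses earlier work. Chapter 3 defines the problem and proves the hardness results. Chapter 4 shows how to complete a partial routing, and Chapter 5 builds the algorithm on it. Chapter 6 states what remains open.

## 2 RELATED WORK

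### 2.1 Overview

Table 2.1 compares exact polynomial algorithms for a fixed number of virtual links.

Table 2.1: Exact algorithms for small requests

| Reference | Substrate | Demands | Capacities | Hosts |
|---|---|---|---|---|
| Robertson and Seymour (1995) | any | unit | unit | given |
| Kleinberg (1998) | any | at most $1/2$ | unit | given |
| Grohe et al. (2011) | any | unit | unit | free |
| Figiel et al. (2021) | tree | any | any | free |
| This work | any | $\rho\le1/2$ | non-uniform | free |
| This work | 4-edge-connected | $\rho\le1$ | non-uniform | free |

The closest result is that of Kleinberg (1998), who recognized the value of the bound $1/2$ for uniform capacities and given terminals. Our algorithm removes both restrictions, and Theorem 3.2.1 shows that with two resources the bound then cannot be raised. We know of no earlier hardness result for feasibility with a constant number of paths in an undirected graph under the no-bottleneck assumption.

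### 2.2 Related Problems

Amaldi et al. (2016) and Rost and Schmid (2020) prove hardness for many variants of the VNEP. Benhamiche et al. (2025) classify topologies under uniform demands. Rost, Döhne and Schmid (2019) give parameterized approximations that may exceed capacities. Ganian, Rocton and Unterberger (2024) study unsplittable flow under structural parameters of the network.

When bottlenecks are allowed, routing on few paths is known to be hard in the related setting of $k$-splittable flows (KOCH; SKUTELLA; SPENKE, 2005). Theorem 3.3.1 is therefore expected, and it is included to locate the threshold. For unit demands, minimum total length is polynomial for a fixed number of pairs (ZHAO; XIAO, 2026).

### 2.3 Borrowed Techniques

Kawarabayashi and Kobayashi (2015) used clique minors of the line graph to find edge-disjoint paths in Eulerian and 4-edge-connected graphs. We follow that idea, using a theorem of Chudnovsky et al. (2016). The truncation process in Chapter 4 is a form of deferred acceptance (GALE; SHAPLEY, 1962), in the spirit of the linking theorem of Pym (1969). Reading a planar system of paths as a word that cancels goes back to Schrijver (1994). We use it in Chapter 3 to force long paths.

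## 3 VIRTUAL NETWORK EMBEDDING PROBLEM

### 3.1 Problem Definition

The substrate is an undirected graph $G$, whose edges are called *links*. The virtual network is a graph $H$ with $k\ge1$ edges, called *commodities*. Virtual nodes have CPU demands, and physical nodes have CPU capacities. Each commodity $\ell$ has a demand $B_\ell\in\mathbb Q_{\ge0}^r$, and each link $e$ has a capacity $B_e\in\mathbb Q_{\ge0}^r$. The $r$ coordinates are *resources*, such as bandwidth and packet rate. The model of Moura (2015) is the case $r=1$.

A set of commodities *fits* on $e$ if its total demand is at most $B_e$ in every coordinate. An *embedding* maps the virtual nodes to distinct *hosts* with enough CPU. It also gives each commodity a path between the hosts of its ends, so that the commodities using each link fit on it. When the hosts are given, we call them *terminals* and call the paths a *routing*. For $r=1$, the *cost* is the sum over commodities of demand times path length.

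The load ratio $\rho$ is the least number with $B_\ell\le\rho B_e$ for all $\ell$ and $e$. A link is *wide* if every set of at most two commodities fits on it, and *narrow* otherwise. A *bond* is a minimal nonempty edge cut. An instance is *ample* if:

- **(A1)** every commodity fits alone on every link;
- **(A2)** no bond consists of exactly three narrow links.

An instance is ample if $\rho\le1/2$, since all links are then wide. It is also ample if $\rho\le1$ and $G$ is 4-edge-connected.

Two conventions simplify the reductions. Parallel links are allowed. Distinct terminals can be prescribed as follows: give the virtual nodes CPU demands $1,2,3,\dots$, give each intended host the matching capacity, and give all other nodes capacity zero.

### 3.2 Complexity without Bottlenecks

We reduce from 3-SAT. Thirty-six commodities will be forced to occupy every row of a large planar region, and two more will then evaluate the formula in the remaining capacity. No link can be closed to any single commodity, so the forcing must be global. It comes from a periodic schedule that cannot be run backwards.

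**Link types.** Only two kinds of link are used. A *plain* link carries any one commodity. An *$\{a,b\}$-link* carries any one commodity, or the pair $\{a,b\}$.

**Lemma 3.2.1.** *For every $\varepsilon>0$, both kinds of link can be realized with two resources and $\rho\le1/2+\varepsilon$.*

*Proof.* Number the commodities $1,\dots,k$, and choose $M\ge 2^k$ with $2^k\le2\varepsilon M$. Commodity $a$ has demand $(M+2^a,\;M+2^k-2^a)$. A plain link has capacity $(2M,2M)$, and an $\{a,b\}$-link has capacity $B_a+B_b$. Every single commodity fits everywhere, and $\rho\le1/2+\varepsilon$.

No pair fits on a plain link. A pair $\{a',b'\}$ fits on an $\{a,b\}$-link exactly when $2^{a'}+2^{b'}=2^a+2^b$, that is, when the pairs are equal. No triple fits, because all demands have the same coordinate sum. □

**Gates.** Let $S$ be a set of 8 or 9 commodities, and partition it into pairs and at most one singleton. The *stage* of this partition is a bundle of parallel links, with an $\{a,b\}$-link for each pair and a plain link for the singleton. The *gate* of $S$ is the series composition of the stages of all such partitions. Gates will contain no terminals and be attached only at their two ends. A path that uses a gate therefore crosses all its stages.

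**Lemma 3.2.2.** *The set $S$ can cross its gate. If a set $T$ crosses it, then $T\subseteq S$ or $|T|\le|S|-4$.*

*Proof.* The first claim is immediate. Each partition has $|S|-4$ parts, and its stage gives
$$|T|\le |S|-4+(\text{number of its pairs contained in }T).$$
If $|S\cap T|\le|S|-4$, some partition has no pair inside $T$, and so $|T|\le|S|-4$. Otherwise, some partition has a member of $T$ in every part. The right side then equals $|S\cap T|$, so $T\subseteq S$. □

**Commodities.** There are four *wires* $x_i$, indexed modulo 4. There are four disjoint sets $F_i$ of eight *guards* each. The 36 wires and guards are the *carriers*. Finally, there are two *probes* $p$ and $q$.

**Schedule.** Let the formula have $n$ variables and $m$ clauses of three literals, and put $N=4n+6m+4$. For times $0\le t\le N$, define sets of indices modulo 4 by
$$A_{2j}=\{j,j+1\},\qquad A_{2j+1}=\{j,j+1,j+2\}.$$
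Let $i(t)$ be the index in which $A_{t-1}$ and $A_t$ differ. Then $i(2j+1)=j+2$ and $i(2j+2)=j$, so $i(t)\ne i(t+1)$ for all $t$. Put $S_i(t)=F_i\cup\{x_i\}$ if $i\in A_t$, and $S_i(t)=F_i$ otherwise.

**Rows and tracks.** For $1\le t\le N$, *row* $t$ is a path on the nodes $(t,y)$ with $-2N\le y\le2N$. Its left end is $u_t$ and its right end is $v_t$.

On the left there are four *tracks*. Track $i$ visits a start node, then the nodes $u_t$ with $i(t)=i$ in increasing order, and then a finish node. Consecutive nodes are joined by gates. Its *gate at time $t$* is the one leaving its last node $u_{t'}$ with $t'\le t$, or leaving the start node if there is none. This is a gate of $S_i(t)$. The definition is consistent, since $S_i(t)$ changes only when $i(t)=i$.

On the right, add nodes $v_0$ and $v_{N+1}$. For $0\le t\le N$, join $v_t$ to $v_{t+1}$ by two plain links.

**Lines.** A *rung* at $(t,y)$ is a link from $(t,y)$ to $(t+1,y)$.

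- For $a=2,4,\dots,4n$, the path $P_a$ consists of rungs at $(t,a+t)$ for $1\le t<N$, and of the row links between consecutive rungs. These lines represent the literals, two consecutive lines per variable.
- For $b=4n+4,4n+6,\dots,N-2$, the path $Q_b$ is defined likewise, with rungs at $(t,b-t)$. These lines represent the occurrences of literals, three consecutive lines per clause.

Rungs occur only at positions with $t+y$ even, so each node meets at most one rung. The rows and rungs form a plane graph of maximum degree three, called the *field*.

The left end of a row link has odd coordinate sum on a line $P_a$, and even coordinate sum on a line $Q_b$. Hence $P_a$ and $Q_b$ share no row link. They share exactly one rung, at $t=(b-a)/2$. This rung is plain if $Q_b$ is an occurrence of the literal of $P_a$, and is a $\{p,q\}$-link otherwise.

**Connectors.** For $0\le j\le n$, variable connector $j$ lies in row 1 if $j$ is even, and in row $N$ if $j$ is odd. It is the shortest subpath of that row containing the ends of the lines of variables $j$ and $j+1$, as far as these variables exist. Clause connectors $0,\dots,m$ are defined in the same way.

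The connectors are pairwise disjoint. Indeed, the ends of each family of lines appear in order of their indices. All lines $P_a$ end to the left of all lines $Q_b$ in row 1, and to their right in row $N$.

A link of row $t$ is an $\{x_{i(t)},p\}$-link if it lies on a literal line or a variable connector. It is an $\{x_{i(t)},q\}$-link if it lies on an occurrence line or a clause connector. All remaining links of the field are plain.

**Terminals.** Each terminal is a new node, attached by a plain link at the following place.

- The guards of $F_i$ run from the start to the finish of track $i$.
- Wire $x_i$ begins at the start of track $i$ if $i\in A_0$, and at $v_0$ otherwise. It ends at the finish of track $i$ if $i\in A_N$, and at $v_{N+1}$ otherwise.
- Probe $p$ runs from variable connector $0$ to variable connector $n$. Probe $q$ runs from clause connector $0$ to clause connector $m$.

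The carriers have a *scheduled routing*. Guards follow their tracks. Wire $x_i$ follows its track while $i\in A_t$, follows the right side at other times, and changes sides along the rows with $i(t)=i$. At most two wires are on the right at any time, so this routing is feasible.

**Lemma 3.2.3.** *In every routing, wire $x_{i(t)}$ uses all links of row $t$, for every $t$.*

*Proof.* Let $T_i(t)$ be the set of carriers crossing the gate of track $i$ at time $t$. Let $\lambda_t$ be the symmetric difference of the four sets $T_i(t)$. Let $\mu_t$ be the set of carriers that use neither link between $v_t$ and $v_{t+1}$. Then $|\mu_t|\ge34$.

The positions of the terminals give $T_i(0)=S_i(0)$, $\lambda_0=\mu_0$ and $\lambda_N=\mu_N$. Each link of the field holds at most one carrier. By flow conservation at $u_t$, the sets $T_{i(t)}(t-1)$ and $T_{i(t)}(t)$ differ exactly in the carrier on the first link of row $t$, if there is one. The same is then true of $\lambda_{t-1}$ and $\lambda_t$. Similarly, $\mu_{t-1}$ and $\mu_t$ differ in the carrier on the last link of row $t$. Ignoring consecutive repetitions,
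$$\lambda_0,\lambda_1,\dots,\lambda_N=\mu_N,\dots,\mu_1,\mu_0 \tag{3.1}$$
is a closed walk in the hypercube whose vertices are the sets of carriers.

*The walk uses each hypercube edge equally often in both directions.* The field has maximum degree three, so the carriers form node-disjoint paths in it. These paths pair the used row ends without crossings in the boundary order $u_1,\dots,u_N,v_N,\dots,v_1$. Some two paired ends are consecutive among the used ends. Their steps in (3.1) cross one hypercube edge and immediately return. Delete these two steps and repeat.

*Large states respect the gates.* The sets $S_i(t)$ are disjoint and have total size at most 35. Lemma 3.2.2 therefore gives
$$|\lambda_t|\ge32\quad\Longrightarrow\quad T_i(t)\subseteq S_i(t)\text{ for all }i. \tag{3.2}$$
In that case $\lambda_t$ is the disjoint union of the sets $T_i(t)$.

*The tracks follow the schedule.* We show by induction that $T_i(t)=S_i(t)$ for all $i$. Suppose this holds at time $2j<N$.

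The set $T_{j+2}(2j+1)$ differs from $F_{j+2}$ in at most one carrier. By Lemma 3.2.2, it is either $F_{j+2}\cup\{x_{j+2}\}$ or a subset of $F_{j+2}$ missing at most one guard. Next, $T_j(2j+2)$ differs from $F_j\cup\{x_j\}$ in at most one carrier. By the same lemma it equals $F_j$. Thus $\lambda_{2j+2}=\lambda_{2j+1}\setminus\{x_j\}$, and the induction step is complete if $x_{j+2}\in T_{j+2}(2j+1)$.

Suppose otherwise. Then $Z=\lambda_{2j+1}$ consists of $x_j$, $x_{j+1}$, and 31 or 32 guards. The walk steps from $Z$ to $Z'=Z\setminus\{x_j\}$, so it also steps from $Z'$ to $Z$ somewhere. Since $|Z'|\le33$, the set $Z'$ is none of the sets $\mu_t$. Hence $\lambda_{t-1}=Z'$ and $\lambda_t=Z$ for some $t$.

Both sets have at least 32 elements. By (3.2), $x_j\in T_j(t)\setminus T_j(t-1)$, and both $j$ and $j+1$ belong to $A_t$. It follows that $i(t)=j$ and that $j$ enters the schedule at time $t$. But then $A_t=\{j-2,j-1,j\}$, which does not contain $j+1$ modulo 4. This contradiction completes the induction.

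*The rows are full.* We now know that the first link of row $t$ carries $x_{i(t)}$. If two left ends were paired, an innermost such pair would be $u_t,u_{t+1}$. This is impossible, since $i(t)\ne i(t+1)$. So $N$ disjoint carrier paths cross the field from left to right. Exactly $N$ links join any two consecutive columns, and all of them must be used. The paths are node-disjoint, so each row belongs to a single path. □

**Lemma 3.2.4.** *A routing exists if and only if the formula is satisfiable.*

*Proof.* Consider a routing. By Lemma 3.2.3, a probe can use a row link only if the link's type names that probe. Every rung that meets a literal line or a variable connector lies on a literal line. So $p$ stays on these lines and connectors, and it traverses a whole line of each variable. Choose such a line for each variable and make its literal false.

In the same way, $q$ traverses an occurrence line of each clause. The literal of that occurrence cannot be one we made false, because the two lines would share a plain rung. Every clause is therefore satisfied.

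Conversely, take a satisfying assignment. Use the scheduled routing, send $p$ along the false literals, and send $q$ along one true occurrence per clause. The probes share only $\{p,q\}$-links, and the carriers use no rungs. □

**Theorem 3.2.1.** *For every $\varepsilon>0$, deciding whether an embedding exists is NP-complete with two resources and $\rho\le1/2+\varepsilon$. This holds when $H$ consists of 38 disjoint edges and all demands and capacities are constants depending only on $\varepsilon$.*

*Proof.* An embedding can be checked in polynomial time. Gates have constant size, so the construction is polynomial. Apply Lemmas 3.2.1 and 3.2.4. □

Subdividing parallel links makes $G$ simple, and adding commodities of demand zero makes $H$ connected. Neither change affects the proof.

### 3.3 Complexity with Bottlenecks or Costs

**Theorem 3.3.1.** *Let there be one resource, and let $\varepsilon>0$.*

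*(a) Feasibility is NP-complete on 4-edge-connected substrates with $\rho\le1+\varepsilon$, when $H$ consists of five disjoint edges.*

*(b) For some fixed $H$ depending on $\varepsilon$, it is NP-hard to approximate the minimum cost within any constant factor when $\rho\le\varepsilon$.*

*Proof.* We first build a base instance from a 3-SAT formula. Take nodes $w_0,\dots,w_n$ and $z_0,\dots,z_m$. Join $w_{j-1}$ to $w_j$ by two *branches*, one for each literal of variable $j$. A branch is a chain with one gadget per occurrence of its literal. It begins and ends with a link of capacity 4, and such links also separate its gadgets.

A gadget is a link of capacity 2 in parallel with a path of three links of capacity 4. For an occurrence in clause $j$, join one end of the middle link to $z_{j-1}$ and the other to $z_j$, by links of capacity 1. Three commodities with demands $4,2,2$ run from $w_0$ to $w_n$. A fourth, with demand 1, runs from $z_0$ to $z_m$.

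For each variable, the demand 4 must take one branch and the two demands 2 must take the other. Call the literal of the latter branch true. All links of capacity 4 outside the gadgets are saturated, and so are the three-link paths of false literals. In the gadgets of true literals, the two demands can separate and leave room on the middle link. So a routing exists exactly when the formula is satisfiable.

Add links of capacity zero until the graph is complete. Replace each node by a clique with one node per incident link. Each clique has at least five nodes, and the resulting graph is 4-edge-connected. The old links now form a matching. Add *joining links* that string them into a single path $P$.

For (a), let $M\ge\max(9,1/\varepsilon)$. Give clique links capacity $M$ and joining links capacity $M+1$. Increase the capacity of each old link by $M+1$. Add a commodity of demand $M+1$ between the ends of $P$, and choose distinct terminals within the cliques. The new commodity must follow $P$, which leaves a copy of the base instance. The load ratio is $1+1/M$.

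For (b), let $R=\lceil1/\varepsilon\rceil$ and $M\ge9$. Give clique links and joining links capacity $RM$, and increase each old capacity by $RM$. Add $R$ commodities of demand $M$, with pendant terminals attached to the ends of $P$ by links of capacity $RM$. Let $n_0$ be the number of links, and then subdivide each clique link into $M$ links. The load ratio is $1/R$.

If the formula is satisfiable, there is an embedding of cost at most $(R+9)Mn_0$. Otherwise, in any embedding some new commodity leaves $P$, at a cost of at least $M^2$. Taking $M$ to be a large multiple of $(R+9)n_0$ gives any constant gap. □

## 4 COMPLETING PARTIAL ROUTINGS

This chapter shows that, in a sufficiently rich ample substrate, it is enough to route the beginning and the end of each path. The middle parts can always be supplied.

From now on the numerical demands play no role. We use only (A1), (A2), and the fact that subsets of fitting sets also fit. Put
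$$c=12k^2.$$

### 4.1 Cores

Let $G^+$ be obtained from $G$ by doubling every wide link. Its edges are called *slots*. By (A1), a set of commodities fits on a link whenever it has no more members than the link has slots.

A *core of order $\tau$* is a family of $\tau$ edge-disjoint connected subgraphs of $G^+$, called its *members*. Each member contains a slot, and any two members share a node. Equivalently, a core is a model of a $K_\tau$ minor in the line graph of $G^+$.

We use Theorem 1.5 of Chudnovsky et al. (2016). For every $\tau\ge2$ there is a $b$ with the following property. If a multigraph contains a wall with $b$ diagonal vertices that are pairwise 4-edge-connected in the multigraph, then it contains an immersion of the $\tau\times\tau$ grid. In an immersion, the grid vertices map to distinct vertices and the grid edges map to edge-disjoint paths.

**Lemma 4.1.1.** *For every $\tau\ge2$ there is a $w(\tau)$ such that every ample instance whose substrate has treewidth at least $w(\tau)$ has a core of order $\tau$.*

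*Proof.* Large treewidth gives a large wall in $G$ (ROBERTSON; SEYMOUR, 1986). Choose $b$ diagonal vertices far from its boundary. Any two of them are joined by three edge-disjoint paths in the wall. A bond separating them thus has at least three links, and by (A2) at least four slots. So they are pairwise 4-edge-connected in $G^+$, and $G^+$ contains an immersion of the grid. Let member $i$ be the union of the paths representing row $i$ and column $i$. □

Fix a core. A node set $U$ is *peripheral* if fewer than $c$ slots leave it and some member has no node in it. A member that meets such a set also has a node outside it, and so contains a leaving slot. Therefore
$$\text{a peripheral set meets fewer than }c\text{ members.} \tag{4.1}$$
A path is *anchored* if no peripheral set contains all its nodes.

### 4.2 The Completion Procedure

Fix the terminals, which may now coincide. A *partial routing* gives each commodity either a complete path between its terminals or two link-disjoint paths, called *stubs*, one starting at each terminal. The commodities using each link must fit on it. A member of the core is *clean* if it contains no slot of a used link.

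We need statement (5.4) of Robertson and Seymour (1995). Let $Z$ be a vertex set in a graph that has a clique minor with at least $3|Z|/2$ branch sets. Suppose that no set of fewer than $|Z|$ vertices is disjoint from some branch set and meets all paths from $Z$ to that branch set. Then every pairing of $Z$ is realized by vertex-disjoint paths. The same paper finds such paths in time $f(|Z|)$ times a polynomial.

The stubs may themselves block the way to the core. The procedure therefore retains only a suitable initial part of each.

**Lemma 4.2.1.** *Assume (A1). Suppose a partial routing has only anchored stubs and leaves at least $c$ members clean. Then a routing exists and can be computed in time $f(k)\cdot|G|^{O(1)}$.*

*Proof.* Define an auxiliary graph $\Gamma$. Its vertices are the slots, together with $c$ new *ports* at each node of $G$. Two vertices of $\Gamma$ are adjacent if they are incident with a common node of $G$. Let $Y$ contain one slot from each clean member.

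*Step 1: rails.* Each stub has $c$ vertex-disjoint paths in $\Gamma$ from the ports of its nodes to $Y$. Otherwise, by Menger's theorem, some set $\Sigma$ of fewer than $c$ vertices meets all such paths. Some clean member $K$ avoids $\Sigma$. The nodes outside the component of $G^+-\Sigma$ containing $K$ form a peripheral set. The stub is anchored, so it has a node in that component. This node has a port outside $\Sigma$, and the port reaches $Y$ in $\Gamma-\Sigma$, a contradiction.

The vertex sets that can be linked into $Y$ by disjoint paths are the independent sets of a matroid (PERFECT, 1968). The ports of each stub have rank at least $c=2k\cdot6k$. We can thus choose greedily $6k$ ports for each stub so that all chosen ports are distinct and independent. This gives disjoint paths in $\Gamma$, called *rails*, directed towards $Y$ and ending in distinct clean members. At least $6k$ rails start on each stub.

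*Step 2: truncation.* Each of the $2k$ commodity ends has a list. The list follows its stub, or its commodity's complete path, starting from that end. It contains the ports of the first node one at a time, then the first link, then the ports of the second node, and so on. Reading a port *marks* it. Reading a link marks all its slots.

A rail with a marked vertex is *held* by the end that first marked its marked vertex closest to $Y$. A commodity with a complete path is *finished* once its two ends have together read all links of that path. Starting with nothing marked, repeat:

> If an end of an unfinished commodity holds fewer than two rails, it reads the next item of its list.

A step marks at most two vertices, and only the reading end can gain rails. So no end ever holds more than three rails. When an end is due to read, at most $3(2k-1)+1<6k$ rails contain a marked vertex. If that end has a stub, its list is therefore not exhausted. If it has a complete path, its list is not exhausted either, since the commodity is unfinished.

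The process thus stops with every end of every unfinished commodity holding at least two rails. Let $R_\alpha$ be the initial subpath formed by the terminal of end $\alpha$ and the links that $\alpha$ has read.

*Step 3: linking.* Delete the marked vertices from $\Gamma$. The clean members survive and form a clique minor with at least $c$ branch sets.

For each end $\alpha$ of an unfinished commodity, choose two rails that it holds. The *tail* of such a rail is its part after its last marked vertex. Tails are nonempty, because no vertex of $Y$ is marked. Add a vertex $z_\alpha$ adjacent to the first vertices of the two tails. Let $Z$ be the set of added vertices, so that $3|Z|/2\le c$.

For each of the $2|Z|$ tails, form the connected set consisting of the tail, its vertex $z_\alpha$, and the member in which it ends. Every vertex lies in at most two of these sets. A set $\Sigma$ of fewer than $|Z|$ vertices therefore misses one of them. The member in that set equals or is adjacent to every clean member that avoids $\Sigma$. So $\Sigma$ separates no such member from $Z$. The theorem of Robertson and Seymour now gives disjoint paths joining $z_\alpha$ to $z_\beta$, for the ends $\alpha,\beta$ of each unfinished commodity.

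The first vertex of a tail of $\alpha$ is adjacent in $\Gamma$ to a vertex read by $\alpha$. It is therefore incident with a node of $R_\alpha$. Hence $R_\alpha$, $R_\beta$ and the links of the slots on the new path form a connected subgraph of $G$. Route the commodity along a path in this subgraph. Finished commodities keep their paths, all of whose links are marked.

A marked link is now used only by commodities that used it in the partial routing. An unmarked link is used by at most one commodity per slot. All capacities are respected. □

## 5 EXACT ALGORITHM

Section 5.1 treats given terminals. Section 5.2 adds the choice of hosts.

### 5.1 Link Mapping

Algorithm 1 contracts links until the treewidth is small. A link is *remote* if every path that starts at a terminal and contains an end of the link is anchored.

**Algorithm 1:** Routing between given terminals

1. Search for a core of order $\tau=2kc^24^c$.
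2. If there is none, solve the instance on a tree decomposition and return the answer.
3. Find a remote link $e$ and solve $G/e$ recursively.
4. If $G/e$ has no routing, report infeasibility.
5. Otherwise, turn its routing into a partial routing of $G$ and complete it by Lemma 4.2.1.

**Proposition 1.** *On ample instances, Algorithm 1 finds a routing or correctly reports that none exists, in time $f(k)$ times a polynomial in the input size.*

*Proof.* Line 1 is a minor search in the line graph of $G^+$ (ROBERTSON; SEYMOUR, 1995). If it fails, Lemma 4.1.1 bounds the treewidth. Label each link with the sets of commodities that fit on it. Routings are then definable in monadic second-order logic, so Line 2 takes the stated time (COURCELLE, 1990; BODLAENDER, 1996).

*Finding a remote link.* We use the standard bound on important cuts (CYGAN et al., 2015, Chapter 8). Given a node $x$ and a node set $X$, one can compute in time $4^c|G|^{O(1)}$ a list of at most $4^c$ node sets with two properties:

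- each listed set avoids $X$ and is left by fewer than $c$ slots;
- every connected node set that contains $x$, avoids $X$, and is left by fewer than $c$ slots lies in a listed set.

Compute these lists for each terminal $x$, taking for $X$ the node set of each of the first $c$ members. This gives at most $2kc4^c$ peripheral sets.

A non-anchored path starting at $x$ lies in a peripheral set $U$. By (4.1), $U$ avoids one of the first $c$ members. The component of $G[U]$ containing $x$, and with it the path, therefore lies in a listed set. By (4.1) again, the listed sets together meet fewer than $\tau$ members. Any link of a remaining member is remote.

*Contracting it.* Bonds of $G/e$ are bonds of $G$, so $G/e$ is ample. A routing of $G$ clearly yields one of $G/e$. Conversely, lift a routing of $G/e$ to paths of $G$ by inserting $e$ where needed. Only $e$ can be overloaded.

From each end of each path, take the shortest anchored initial segment, if there is one. If both segments exist and are link-disjoint, use them as stubs. Otherwise keep the whole path. Since $e$ is remote, a path through $e$ is replaced by two stubs that avoid $e$. The result is a partial routing with anchored stubs.

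All nodes of a shortest anchored segment, except the last, lie in one peripheral set. A path that was kept either lies in a peripheral set or is covered by its two segments. So at most $2k$ peripheral sets together contain an end of every used link. By (4.1), at least $\tau-2kc\ge c$ members are clean, and Lemma 4.2.1 applies.

There are fewer recursive calls than nodes, which gives the time bound. □

### 5.2 Node Mapping

Trying all placements would put the number of virtual nodes in the exponent. We avoid this by showing that feasibility is a local property of well-connected substrates.

A graph is *$(s,c)$-unbreakable* if no separation of order at most $c$ has more than $s$ vertices strictly on each side. An *$L$-local embedding* consists of a valid choice of hosts and a partial routing in which every complete path has at most $2L$ links and every stub has exactly $L$ links.

**Lemma 5.2.1.** *Let $L=s+c$ and $\tau=4kL+6s+c$. Consider an ample instance whose substrate is $(s,c)$-unbreakable, has maximum degree at most three, and has treewidth at least $w(\tau)$. It has an embedding if and only if it has an $L$-local embedding.*

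*Proof.* Given an embedding, shorten each path with more than $2L$ links to its first $L$ and last $L$ links.

For the converse, take a core of order $\tau$ and let $U$ be peripheral. By (4.1), more than $6s$ members lie outside $U$. Each node meets at most six slots, so more than $s$ nodes lie outside $U$. Fewer than $c$ nodes of $U$ have a neighbor outside it. Unbreakability then gives $|U|<s+c=L$.

Every stub of an $L$-local embedding is therefore anchored. The local embedding uses at most $2kL$ links, so at least $\tau-4kL\ge c$ members are clean. Apply Lemma 4.2.1. □

We pass to general substrates by Theorem 2 of Lokshtanov et al. (2018). Let $\psi$ be a monadic second-order formula about graphs with distinguished vertex sets and edge sets. For every $c$ there is an $s$ with the following property. If $\psi$ can be decided in time $O(n^d)$ on $(s,c)$-unbreakable inputs with $n$ vertices, for some $d>4$, then it can be decided in time $O(n^d)$ on all inputs. That theorem is non-constructive, which is the source of non-uniformity below.

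**Theorem 5.2.1.** *There is an absolute constant $d$ with the following property. For every virtual graph $H$ there is an algorithm that, given an ample instance $I$ with virtual graph $H$ and any number of resources, returns an embedding or correctly reports that none exists, in time $O_H(|I|^d)$.*

*Proof.* Replace each non-isolated physical node by a path with one node per incident link. Every set of commodities fits on the new links. One node of each path inherits the role of the old node as a possible host, and the others may host nothing. This preserves feasibility and makes the graph simple, with maximum degree at most three. It also preserves ampleness, since a bond containing no new link is a bond of the original graph.

Record the permitted hosts of each virtual node as a vertex set. For each set of commodities, record the links on which it fits as an edge set. Let $\psi$ state that:

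1. the graph is simple and has maximum degree at most three;
2. subsets of fitting sets fit, and (A1) and (A2) hold;
3. an embedding exists.

This is a monadic second-order formula that depends only on $H$. Let $s$ be given by the theorem above for $\psi$ and $c$. Define $L$ and $\tau$ as in Lemma 5.2.1.

On an $(s,c)$-unbreakable input, check the first two conditions directly in time $O(n^4)$. Then test whether the treewidth is below $w(\tau)$ (BODLAENDER, 1996). If it is, apply the theorem of Courcelle (1990). Otherwise, by Lemma 5.2.1, it suffices to decide whether an $L$-local embedding exists. Such an embedding involves a bounded number of nodes and links, so its existence is a first-order property. First-order properties can be decided in linear time on structures of bounded degree (SEESE, 1996).

It follows that $\psi$ can be decided in time $O(n^5)$ on all inputs.

If the instance is feasible, fix the hosts one at a time. For each virtual node, try restricting its permitted set to a single node, and keep a choice that preserves feasibility. Proposition 1 then supplies the paths. □

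**Corollary 1.** *Fix $\rho_0>0$ and the number $r$ of resources, and consider feasibility for instances with $\rho\le\rho_0$.*

*(a) For $r\ge2$ and general substrates, the problem is non-uniformly fixed-parameter tractable in the size of $H$ if $\rho_0\le1/2$. Otherwise it is NP-complete for some fixed $H$.*

*(b) For $r\ge1$ and 4-edge-connected substrates, the same dichotomy holds with threshold $1$.*

*Proof.* Combine Theorems 5.2.1, 3.2.1 and 3.3.1(a). Hardness extends to more resources by repeating a coordinate. □

## 6 CONCLUDING REMARKS

This work identified conditions under which a small virtual network makes exact embedding tractable. In ample instances, the combinatorial explosion of the feasibility problem can be confined to the request, even with unequal capacities and free placement. The proof uses only the fact that subsets of fitting sets fit. It therefore covers other link-local constraints of that kind, provided (A1) and (A2) hold. With two resources, the no-bottleneck assumption alone does not suffice.

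The algorithm is a classification result. Its constants are far too large for practice, and Theorem 3.3.1(b) rules out extending it to cost minimization unless P = NP.

One case is not settled: a single resource, $1/2<\rho\le1$, and a substrate with bonds of three narrow links. The reduction of Section 3.2 needs pairwise incomparable demands. With one resource, a smaller commodity can always replace a larger one on a stretch of its path. Whether this freedom leads to a polynomial algorithm for each fixed virtual graph is the main question left open.
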